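\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Tensor Panini: Adaptive Completion of Low CP-Rank Tensors without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sandwich algorithms for tensor completion complete a few slices one at a time, which requires incoherence, and then pass them to Jennrich's algorithm. We show that the hypotheses of Jennrich's algorithm make incoherence unnecessary, because the slices can complete each other. Let an order-$d$, CP-rank $r$ tensor of side length $n$ have factor matrices with no zero entries, and let two given slices satisfy Jennrich's hypotheses. We recover every such tensor from $(d+2)nr$ adaptively and deterministically chosen entries in $O(dnr^2)$ operations, even when either slice alone would require $\Omega(n^2)$ samples. Our algorithm samples in $r$ rounds, and this number is exact: with $r-1$ rounds, every algorithm needs $\Omega(n^2/r)$ samples. A variant tolerates inverse-polynomial adversarial noise with $O(dnr)$ samples. When zeros are allowed, we determine the optimal adaptive sample complexity for large $n$. It is $\Theta(dnr+n\log r/(\alpha(1-z)^{d-3}))$, where $\alpha$ is a lower bound on the density of the mode-$1$ factors and $z$ is an upper bound on the fraction of zeros in the factors of modes $4,\ldots,d$.
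\end{abstract}

\section{Introduction}

Suppose that we may ask for entries of a tensor $\cT\in\R^{n_1\times\cdots\times n_d}$ of CP-rank $r$, and that we want to learn all of $\cT$ from as few entries as possible. The Tensor Deli algorithms of Haselby, Iwen, Karnik and Wang \cite{deli} do this in three steps. They complete a few slices (the bread) by matrix completion, extract two factor matrices from the bread by Jennrich's algorithm, and find the other factor matrices by solving linear systems. Each step has its own hypothesis. The first needs incoherence, the second needs rank conditions, and the third needs factors with few zeros.

In that pipeline, Jennrich's conditions play no role until the bread is complete. We ask whether they are useful earlier: \emph{do the conditions that let us decompose the bread also tell us where to sample it?} They do, and as a result the incoherence hypothesis can be removed. Nothing similar holds for matrices. An all-ones matrix with one entry increased has rank two and positive factors, yet finding that entry takes $\Omega(n^2)$ samples.

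\subsection{Notation and Preliminaries}
Throughout, $d\ge3$, $r\ge2$, and
\[
\cT=[[A^{(1)},\ldots,A^{(d)}]]=\sum_{\ell=1}^rA^{(1)}_{:,\ell}\circ\cdots\circ A^{(d)}_{:,\ell},\qquad A^{(k)}\in\R^{n_k\times r}.
\]
The summands are the \emph{components} of $\cT$. We abbreviate the first three factor matrices to $A,B,C$, and write $a_i,b_j,c_k\in\R^r$ for their \emph{rows}. For a matrix $M$, $M_I$ is the submatrix with rows in $I$, $\|M\|$ is the spectral norm, and $\sigma_t(M)$ is the $t$-th largest singular value. The entrywise product of vectors is $v*w$. For subspaces $V,W\subset\R^r$, $V*W$ is the span of all such products, and $\supp V$ is the union of the supports of the vectors in $V$. The coherence of $A$ is $\mu(A)=\frac{n_1}{r}\max_i\|\mathrm{proj}_{\mathrm{col}(A)}e_i\|^2\in[1,n_1/r]$.

A matrix has Kruskal rank $\ge\kappa$ if every set of at most $\kappa$ of its columns is linearly independent. If $A$ and $B$ have full column rank and $C$ has Kruskal rank $\ge2$, then Jennrich's algorithm \cite{lra} computes the components of $[[A,B,C]]$ from all of its entries, with probability one.

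A \emph{round} is a batch of samples whose locations depend only on earlier batches and on the algorithm's randomness. Our algorithms are given $r$. As in \cite{deli}, we use exact arithmetic and charge $O(r^3)$ operations for an $r\times r$ eigendecomposition. Our lower bounds hold for all randomized measurable algorithms, regardless of runtime.

\subsection{Prior Results}
\subsubsection{Adaptive Matrix Completion}
An $n\times n$ rank-$r$ matrix whose column space has coherence at most $\mu_0$ can be completed with probability $1-\delta$ from $O(\mu_0nr\log(r/\delta))$ adaptive samples \cite{bz}. Two rounds are enough: read $O(\mu_0r\log(r/\delta))$ random rows, and then $r$ columns. Ramazanli and P\'oczos \cite{rp} replace coherence by the support sizes of the sparsest vectors in the row and column spaces. These bounds are all at least quadratic in $n$ once both spaces contain a standard basis vector.

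\subsubsection{Low CP-Rank Tensor Completion}
The closest results to ours are those of \cite{sandwich,deli}, which improve on \cite{ks}. Assume $\mu(A)\le\mu_0$, that pairs of slices satisfy Jennrich's conditions, and that $A^{(3)},\ldots,A^{(d)}$ have no zeros. Then \cite[Theorem 3]{deli} uses $O(\mu_0nr\log(r/\delta)+dnr)$ samples and $O(n^2r^2+dnr^2)$ operations. If a fraction $z$ of each column of $A^{(3)},\ldots,A^{(d)}$ may vanish, then \cite[Theorem 5]{deli} multiplies the whole sample count by a number of repetitions, roughly $(1-z)^{-(d-3)}\log(dr)$. The more recent wedge sampling of Luo, Ma, Stephan and Zhu \cite{wedge} is nonadaptive and nearly linear in $n$, and it also assumes incoherence.

\subsubsection{Cross and Krylov Methods}
A low-rank tensor can be rebuilt from a few fibers if they meet in a core of full rank \cite{cross,sdl,cur}. For generic factors any core of the right size will do. For a particular coherent tensor, and for any small perturbation of it in the presence of noise, the difficulty is to \emph{find} a good core.

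Our sampling loop, in which sampled columns select rows and sampled rows select columns, is of the kind used in adaptive cross approximation \cite{beb,ost}. Those methods rely on heuristics to decide whether they have missed part of the tensor, as discussed in \cite{gos}. Tensor Krylov methods \cite{se,gos} grow subspaces in a similar way, but they access contractions of the whole tensor. We prove that under Jennrich's conditions the loop cannot stop early. The proof uses a known Cauchy--Davenport inequality for products of codes (\cite[\S3.5]{ran}; see also \cite[Theorem 2.5]{mz}).

\subsubsection{Rounds of Adaptivity}
Round hierarchies based on pointer chasing are known in communication complexity \cite{nw} and property testing \cite{cg}. Kacham and Woodruff \cite{kw} prove round lower bounds for matrix recovery from noisy linear measurements. We embed pointer chasing in a CP-decomposition by means of a tridiagonal matrix, a device familiar from lower bounds for first-order optimization \cite{nes}.

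\subsection{Main Contributions}
We summarize the results for $n\times\cdots\times n$ tensors with two slices of bread.

First, we complete every tensor that has zero-free factors and satisfies Jennrich's conditions from $(d+2)nr$ samples (Theorem~\ref{thm:main}). The number of parameters is $r(d(n-1)+1)$. This class contains tensors with the largest possible coherence $\mu(A)=\mu(B)=n/r$, for which the earlier guarantees that we know of require $\Omega(n^2)$ samples.

Second, we find the exact number of rounds that this takes. For fixed $r$ and $d$, the sample complexity is $\Theta(n)$ with $r$ rounds and $\Omega(n^2)$ with $r-1$ rounds (Theorem~\ref{thm:rounds}). In this class, incoherence saves rounds but is not needed to save samples.

Third, we allow zeros and prove matching upper and lower bounds (Theorems~\ref{thm:zeros} and~\ref{thm:lower}). The class treated here contains every tensor covered by the adaptive theorems of \cite{deli}. The factor $(1-z)^{-(d-3)}$ cannot be avoided, but it multiplies only a search term and not the $dnr$ term.

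Fourth, we show that the method survives noise (Theorem~\ref{thm:noise}). Although it follows a chain of up to $r$ dependent pivots, the error is amplified only polynomially in $r$.

Section~\ref{sec:three} explains the method for order-$3$ tensors. Section~\ref{sec:main} treats order $d$ and the number of rounds, Section~\ref{sec:general} treats zeros, and Section~\ref{sec:noise} treats noise. All proofs are in the appendices.

\section{Order-3 Tensors}\label{sec:three}
We start with an example of rank $3$. Let every row of $A$ be $(3,3,3)$, except for two rows $a_{i'}=(7,4,1)$ and $a_{i''}=(4,1,4)$ in unknown positions. Define $B$ in the same way, with unknown positions $j',j''$. Let $c_1=(1,1,1)$ and $c_2=(1,2,3)$. If we list the ordinary, primed and doubly primed indices in that order, the first two slices take the values
\[
\cT_{:,:,1}:\begin{pmatrix}27&36&27\\36&66&36\\27&36&33\end{pmatrix},\qquad
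\cT_{:,:,2}:\begin{pmatrix}54&54&54\\54&84&48\\54&48&66\end{pmatrix}.
\]
In the first slice, $i''$ and $j''$ affect a single entry. The second slice is constant outside four entries. So either slice, sampled alone, takes $\Omega(n^2)$ samples to complete. Together they take $O(n)$. An ordinary row and column of the first slice reveal $j'$ and $i'$, and then row $i'$ and column $j'$ of the second slice reveal $j''$ and $i''$.

Algorithm~\ref{alg:press} presses the slices together in this way for a general tensor.

\begin{algorithm}[H]
\caption{Press}\label{alg:press}
\textbf{Inputs:} access to a tensor $\cX$ indexed by $[n_1]\times[n_2]\times S$; seed sets $I\subset[n_1]$ and $J\subset[n_2]$
\begin{algorithmic}[1]
\Repeat
\State In one round, sample all new rows $\cX_{i,:,k}$ and columns $\cX_{:,j,k}$ with $i\in I$, $j\in J$, $k\in S$.
\State Let $F$ have the columns $\cX_{:,j,k}$ ($j\in J$, $k\in S$), and let $G$ have the columns $\cX_{i,:,k}$ ($i\in I$, $k\in S$).
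\State While some row of $F$ lies outside the row space of $F_I$, add its index to $I$.
\State While some row of $G$ lies outside the row space of $G_J$, add its index to $J$.
\Until{no index was added}
\State Decompose $\cX_{I,J,S}$ by Jennrich's algorithm.
\State Extend its components to $[n_1]\times[n_2]\times S$ by solving linear systems against $F$ and $G$, and return them.
\end{algorithmic}
\end{algorithm}

The reason for its success is a dimension count. Take $S=\{1,2\}$ and scale the factors so that the slices are $AB^T$ and $A\Lambda B^T$. Jennrich's condition says that the diagonal matrix $\Lambda$ has distinct entries. If $V=\spn\{b_j:j\in J\}$, then the sampled columns span $A(V+\Lambda V)$. The only $\Lambda$-invariant subspaces are coordinate subspaces, so a proper subspace containing a zero-free vector satisfies $\dim(V+\Lambda V)>\dim V$. Hence $t<r$ independent columns point to at least $t+1$ independent rows, and vice versa.

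\begin{theorem}\label{thm:three}
Let $\cT=[[A,B,C]]$, let $S\subset[n_3]$ be a given pair of indices, and assume that
\begin{enumerate}
\item[(a)] $\rank(A)=\rank(B)=r$;
\item[(b)] $C_S$ has Kruskal rank $2$;
\item[(c)] $A$, $B$ and $C$ have no zero entries.
\end{enumerate}
Then Algorithm~\ref{alg:press} on $\cT_{:,:,S}$, seeded with any one row and one column, together with $r$ mode-$3$ fibers, recovers $\cT$ from at most $r(2n_1+2n_2+n_3)$ samples in at most $r$ rounds.
\end{theorem}

It matters that $S$ is given. The tensor $\frac12\sum_\pm(\one\pm\frac12e_i)\circ(\one\pm\frac12e_j)\circ(\one\pm\frac12e_k)$ has positive factor matrices of full column rank. It equals $1$ outside the three fibers through $(i,j,k)$, so it requires $\Omega(n^2)$ samples when $i,j,k$ are all unknown.

\section{Main Results}\label{sec:main}
We now allow any order $d$ and any number of slices of bread. We also weaken the assumption on zeros: one zero-free row in each factor matrix is enough.

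\begin{algorithm}[H]
\caption{Tensor Panini for order-$d$ tensors}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:press} on $\cT_{:,:,S,i_4^*,\ldots,i_d^*}$ with seeds $\{i_1^*\}$ and $\{i_2^*\}$ to obtain $A$ and $B$.
\State In the last round of line 1, also sample for each $k\ge3$ the mode-$k$ fibers through $(i_1^*,j,i_3^*,\ldots,i_d^*)$, $j\in J$. Let $Y_k$ have these fibers as columns.
\State Set $A^{(k)}=Y_kB_J^{-T}$ for $k=3,\ldots,d$.
\State For $k=1$ and $k=4,\ldots,d$, rescale the columns of $A^{(k)}$ so that row $i_k^*$ is all ones.
\State \Return $A^{(1)},\ldots,A^{(d)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $S\subset[n_3]$ with $|S|=s$ and a position $(i_1^*,\ldots,i_d^*)$ be given, and assume that
\begin{enumerate}
\item[(a)] $\rank(A)=\rank(B)=r$;
\item[(b)] $C_S$ has Kruskal rank $\ge\kappa$, where $2\le\kappa\le r$;
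\item[(c)] no component of $\cT$ vanishes at $(i_1^*,\ldots,i_d^*)$.
\end{enumerate}
Then Algorithm~\ref{alg:main} recovers the CP-decomposition of $\cT$ from at most
\[
sr(n_1+n_2)+r\sum_{k=3}^dn_k
\]
samples. The samples are chosen deterministically, in at most $1+\lceil\frac{r-1}{\kappa-1}\rceil$ rounds. The algorithm performs $O(sr^2(n_1+n_2)+r^2\sum_{k\ge3}n_k)$ operations.
\end{theorem}

For $s=2$ and equal side lengths, this is $(d+2)nr$ samples and $O(dnr^2)$ operations. Compared with \cite[Theorem 3]{deli}, the sample count has no coherence parameter and no logarithm, there is no failure probability, and the runtime has no $n^2$ term. In exchange, (c) asks for a zero-free row in $A$ and in $B$. This is automatic for positive factors, and Section~\ref{sec:general} removes the requirement.

The number of rounds in Theorem~\ref{thm:main} grows with the rank. This is unavoidable.

\begin{theorem}\label{thm:rounds}
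Let $2\le\kappa\le r$, $n\ge2r$ and $1\le R\le\frac{r-1}{\kappa-1}$. Consider the $n\times\cdots\times n$ tensors for which
\begin{enumerate}
\item[(a)] $\rank(A)=\rank(B)=r$;
\item[(b)] every $\kappa\times r$ submatrix of $C$ has Kruskal rank $\kappa$;
\item[(c)] all entries of all factor matrices are positive.
\end{enumerate}
If an algorithm takes at most $N$ samples in $R$ rounds and completes each of these tensors with probability at least $1/2$, then
\[
N\ge\frac{n^2}{24R(\kappa-1)^2}.
\]
\end{theorem}

For $\kappa=2$, which is the condition used in \cite{deli}, $r$ rounds allow $(d+2)nr$ samples, while $r-1$ rounds force more than $n^2/(24r)$. For general $\kappa$, the two theorems locate the drop from quadratic to linear sample complexity exactly if $\kappa-1$ divides $r-1$, and to within one round otherwise.

\section{General Results}\label{sec:general}
When the factors have zeros, there may be no position at which all components are nonzero. We then search for the components at random. Once a sampled row meets a component, Algorithm~\ref{alg:press} extracts it. The main task is to avoid paying again for the known components each time a new one is found.

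\subsection{Tensor Panini with Zeros}
\begin{theorem}\label{thm:zeros}
Let $S\subset[n_3]$ with $|S|=s$ and $\alpha\in(0,1]$ be given, and assume that
\begin{enumerate}
\item[(a)] $\rank(A)=\rank(B)=r$;
\item[(b)] $C_S$ has Kruskal rank $\ge2$;
\item[(c)] each column of $A$ has at least $\alpha n_1$ nonzero entries;
\item[(d)] for $k\ge4$, each column of $A^{(k)}$ has at least $(1-z)n_k$ nonzero entries, where $0\le z<1$.
\end{enumerate}
Put $\beta=(1-z)^{d-3}$. Then with probability one Algorithm~\ref{alg:zeros} (Appendix~\ref{app:zeros}) halts and returns the CP-decomposition of $\cT$. Its expected number of samples is
\[
O\Big(sr(n_1+n_2)+r\sum_{k=3}^dn_k+\frac{sn_2\log r}{\alpha\beta}+(s+d)r^2\min\Big\{r,\frac{\log r}{\beta}\Big\}\Big).
\]
\end{theorem}

Assumption (c) concerns only the $r$ columns of $A$, whereas incoherence constrains every vector in their span. If $\mu(A)\le\mu_0$, then each unit vector $x\in\mathrm{col}(A)$ satisfies $x_i^2\le\mu_0r/n_1$, so (c) holds with $\alpha=1/(\mu_0r)$. Hence Theorem~\ref{thm:zeros} covers all tensors in \cite[Theorem 5]{deli}. For $s=2$ and equal side lengths $n\ge r^2$, it gives $O(dnr+\beta^{-1}\mu_0nr\log r)$ samples on that class. If $\alpha$ is a constant, it gives $O(dnr+\beta^{-1}n\log r)$ samples whatever the coherence is.

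\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $d,r,\alpha,z$, and let $n$ be sufficiently large in terms of them. Suppose an algorithm takes at most $N$ samples and completes, with probability at least $1/2$, each $n\times\cdots\times n$ tensor satisfying the assumptions of Theorem~\ref{thm:zeros} with $S=\{1,2\}$. Then
\[
N\ge c\Big(dnr+\frac{n\log r}{\alpha(1-z)^{d-3}}\Big).
\]
\end{theorem}

By Markov's inequality, Algorithm~\ref{alg:zeros} succeeds with probability at least $1/2$ if it is stopped at twice the bound on its expected cost. So for $s=2$ and large $n$ the two theorems agree up to an absolute constant.

\section{Noisy Samples}\label{sec:noise}
Algorithm~\ref{alg:press} makes exact rank decisions, and each decision builds on the previous one. A step-by-step perturbation analysis would lose a factor exponential in $r$. We avoid this loss by changing the test for adding an index and allowing up to $4r$ rows and columns.

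\begin{theorem}\label{thm:noise}
There is an absolute constant $c$ with the following property. Let $K\ge\max\{4,n_1,\ldots,n_d\}$ be given. Assume that the factors are scaled so that the first row of $A^{(k)}$ is all ones for every $k\ne2$, and that
\begin{enumerate}
\item[(a)] $\sigma_r(A)\ge1/K$ and $\sigma_r(B)\ge1/K$;
\item[(b)] $|C_{2,\ell}-C_{2,\ell'}|\ge1/K$ for all $\ell\ne\ell'$;
\item[(c)] $|B_{1,\ell}|\ge1/K$ for all $\ell$, and all entries of all factor matrices have absolute value at most $K$.
\end{enumerate}
Let each entry of $\cT$ be observed with an arbitrary error of size at most $\varepsilon\le K^{-c}$. Then the deterministic polynomial-time algorithm of Appendix~\ref{app:noise} takes at most $8r\sum_{k=1}^dn_k$ samples. It returns every entry of every factor matrix to within $K^c\varepsilon$, up to a common permutation of the columns.
\end{theorem}

These assumptions are quantitative forms of those in Theorem~\ref{thm:main}, and they allow $\mu(A)=n_1/r$ and $\mu(B)=n_2/r$. The constant $c$ given by our proof is large, and we have not optimized it. We do not claim an error proportional to the condition number of the CP-decomposition, which pencil-based methods cannot achieve in general \cite{bbv}.

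\appendix
\section{Full Algorithms and Proofs}

\subsection{Analysis of Algorithm~\ref{alg:press}}
The following statement allows zeros in $A$ and $B$, so that it also serves for Theorem~\ref{thm:zeros}.

\begin{proposition}\label{prop:press}
Let $\cX=[[A,B,C_S]]$ have $q$ components, where $A$ and $B$ have full column rank and $C_S$ has Kruskal rank $\ge2$. Each index that Algorithm~\ref{alg:press} adds to $I$ increases $\rank(A_I)$, and each index added to $J$ increases $\rank(B_J)$. In particular, at most $q$ indices are added to each set. The output consists exactly of the components of $\cX$ indexed by some set $Q\subset[q]$, and $Q$ contains the supports of $a_i$ and $b_j$ for all seeds $i$ and $j$.
\end{proposition}

\begin{proof}
Let $U$, $V$ and $W$ be the row spaces of $A_I$, $B_J$ and $C_S$. Since $\cX_{:,j,k}=A(b_j*c_k)$, the matrix in line 3 is $F=AE$, where $E$ has the columns $b_j*c_k$ for $j\in J$ and $k\in S$. As $A$ is injective,
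\begin{equation}\label{eq:rank}
\rank F=\dim(V*W),\qquad\text{and likewise}\qquad\rank G=\dim(U*W).
\end{equation}
If $a_i^TE$ lies outside the row space of $A_IE$, then $a_i\notin U$. This and the symmetric statement prove the first claim, so the loop ends.

At the end, $\rank F=\rank(A_IE)\le\dim U$, and similarly $\rank G\le\dim V$. Together with Lemma~\ref{lem:growth}, this gives
\[
\dim V\le\dim(V*W)\le\dim U\le\dim(U*W)\le\dim V.
\]
So equality holds throughout. By Lemma~\ref{lem:growth} with $\kappa=2$, the equality $\dim(V*W)=\dim V$ forces $\dim V=|\supp V|$. Hence $V=V*W=\R^{Q'}$ with $Q'=\supp V$, and in the same way $U=\R^Q$ with $Q=\supp U$. Now $\rank(A_IE)=|Q\cap Q'|$, and this rank also equals $|Q|$ and $|Q'|$. Therefore $Q=Q'$, and this set contains the supports of the seed rows.

It follows that $\cX_{I,J,S}=[[A_{I,Q},B_{J,Q},C_{S,Q}]]$, where the first two factors have full column rank. Jennrich's algorithm finds these factors up to scaling and order. Finally, $F=A_{:,Q}E_Q$, where $E_Q$ is now known and has full row rank. This determines $A_{:,Q}$ in the same scaling, and $G$ determines $B_{:,Q}$.
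\end{proof}

\subsection{Proof of Theorems~\ref{thm:three} and~\ref{thm:main}}
Theorem~\ref{thm:three} follows from Theorem~\ref{thm:main} with $d=3$ and $s=\kappa=2$, so we prove the latter.

\subsubsection{Learning $A$ and $B$}
By (c), we may rescale the factors so that row $i_k^*$ of $A^{(k)}$ is all ones for $k=1$ and $k\ge4$, absorbing the scalars into $C$. Then the subtensor in line 1 is $[[A,B,C_S]]$. Both seed rows have full support, so by Proposition~\ref{prop:press} all $r$ components are returned.

The seed rows are nonzero and every added index increases the rank. So at all times $|I|=\dim U\le r$ and $|J|=\dim V\le r$, and $U$ and $V$ have full support. By \eqref{eq:rank} and Lemma~\ref{lem:growth}, a round that starts with $|I|,|J|\ge t$ ends with $|I|,|J|\ge\min\{r,t+\kappa-1\}$. Thus $|I|=|J|=r$ after at most $\lceil\frac{r-1}{\kappa-1}\rceil$ rounds. The algorithm then knows that the next round is the last one, and it includes the fibers of line 2 in that round.

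\subsubsection{Learning $A^{(3)},\ldots,A^{(d)}$}
After reordering the components and rescaling $C$ once more, we may assume that $B$ is the matrix obtained in line 1. The matrix $B_J$ is invertible, and
\[
Y_3=CB_J^T,\qquad Y_k=A^{(k)}\diag(c_{i_3^*})B_J^T\quad(k\ge4).
\]
By (c), $c_{i_3^*}$ has no zero entry. So lines 3 and 4 produce the correct factors. Line 1 takes at most $sr(n_1+n_2)$ samples, and line 2 takes at most $r\sum_{k\ge3}n_k$.

\subsubsection{Runtime}
We implement line 4 of Algorithm~\ref{alg:press} by incremental Gaussian elimination. Each new column of $F$ is reduced against at most $r$ stored vectors so that it vanishes at their pivots. A nonzero remainder is stored. Its pivot is chosen in $I$ if possible, and otherwise the pivot is added to $I$. In the second case the remainder vanishes on $I$, so the new row of $F$ is indeed outside the row space of $F_I$. Since all pivots lie in $I$, we have $\rank F_I=\rank F$ once all columns are processed.

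Each of the $sr$ columns costs $O(rn_1)$ operations, and line 5 is symmetric. Decomposing the $r\times r\times s$ core costs $O(sr^3)$, and the linear systems cost $O(r^2\sum_kn_k)$. Since $r\le n_1$, the stated bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}
It suffices to treat $d=3$, since we may take $A^{(4)},\ldots,A^{(d)}$ to be all ones. Put $w=\kappa-1$.

\subsubsection{A hard distribution}
Draw $\xi$ uniformly from $[0,1]$. Let $H$ be the $r\times r$ matrix with $H_{t,t+1}=H_{t+1,t}=1$, $H_{r,r}=\xi$, and all other entries zero. Write $H=P\diag(\lambda)P^T$ with $P$ orthogonal. By Gershgorin's theorem, $|\lambda_\ell|\le2$. The first $r-1$ rows of the eigenvector equation give $P_{t,\ell}=U_{t-1}(\lambda_\ell/2)P_{1,\ell}$, where $U_{t-1}$ is the Chebyshev polynomial of the second kind. Hence the $\lambda_\ell$ are distinct, and we may take $P_{1,\ell}>0$. Since $|U_{t-1}|\le t$ on $[-1,1]$, we also have $|P_{t,\ell}|\le rP_{1,\ell}$.

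Independently draw two uniformly random sequences $i_2,\ldots,i_r$ and $j_2,\ldots,j_r$, each consisting of distinct elements of $[n]$. Set
\[
\Phi=\big[\one,\tfrac1{2r}e_{i_2},\ldots,\tfrac1{2r}e_{i_r}\big],\qquad
\Psi=\big[\one,\tfrac1{2r}e_{j_2},\ldots,\tfrac1{2r}e_{j_r}\big],
\]
\[
A=\Phi P,\qquad B=\Psi P,\qquad C_{k,\ell}=(1+\theta_k\lambda_\ell)^w,\qquad\theta_k=\frac{k}{4n}.
\]
Then $A$ and $B$ have rank $r$, and the entries of their $\ell$-th columns are at least $P_{1,\ell}/2$. The matrix $C$ is positive. By the binomial theorem, each $\kappa\times\kappa$ submatrix of $C$ is a product of a Vandermonde matrix in distinct $\theta_k$, a positive diagonal matrix, and a Vandermonde matrix in distinct $\lambda_\ell$. So (a), (b) and (c) hold.

The slices are
\[
\cT_{:,:,k}=\Phi M^{(k)}\Psi^T,\qquad M^{(k)}=(\mathrm{Id}+\theta_kH)^w.
\]
The entry $M^{(k)}_{t,u}$ is a weighted count of walks of length at most $w$ from $t$ to $u$, on a path with a loop of weight $\xi$ at $r$. Therefore:
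\begin{enumerate}
\item[(i)] $M^{(k)}_{t,u}=0$ if $|t-u|>w$;
\item[(ii)] $M^{(k)}_{t,u}$ does not depend on $\xi$ if $\min\{t,u\}\le r-w$;
\item[(iii)] $M^{(k)}_{r,r}$ is strictly increasing in $\xi$, so for fixed $\Phi$ and $\Psi$ the map $\xi\mapsto\cT$ is injective.
\end{enumerate}

\subsubsection{Each round advances at most $w$ pointers}
By averaging, we may assume that the algorithm is deterministic and succeeds with probability at least $1/2$ on this distribution. We may also assume that it respects its budgets of samples and rounds whatever answers it receives.

For $0\le m\le R$, let $h_m=r-(R-m)w$. The hypothesis on $R$ gives $h_0\ge1$. Let $\mathcal I_m$ be the list of the indices $i_t,j_t$ with $2\le t\le h_m$. In the \emph{ideal run}, the queries of round $m+1$ are answered from the slices $\Phi M^{(k,m)}\Psi^T$, where $M^{(k,m)}$ is $M^{(k)}$ with all entries $(t,u)$ satisfying $t,u>h_m$ set to zero. By (i), these slices involve only the indices in $\mathcal I_{m+1}$. By (ii) and $h_m\le r-w$, they do not depend on $\xi$. By induction, the queries in round $m+1$ of the ideal run are a function of $\mathcal I_m$, and the output of the ideal run does not depend on $\xi$.

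Call a query in round $m+1$ \emph{lucky} if its first two coordinates are $(i_t,j_u)$ for some $t,u>h_m$ with $|t-u|\le w$. By (i), every other query receives its true answer. There are at most $Rw(2w+1)\le3Rw^2$ such pairs $(t,u)$. Given $\mathcal I_m$, each $(i_t,j_u)$ is uniform over $(n-h_m+1)^2\ge n^2/4$ positions. So the ideal run contains a lucky query with probability at most $12NRw^2/n^2$.

If there is no lucky query, the true run coincides with the ideal run. By (iii), the output of the ideal run is correct with probability zero. Hence $1/2\le12NRw^2/n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:zeros}}\label{app:zeros}
For $y\in[n_4]\times\cdots\times[n_d]$, let $\cX^y=\cT_{:,:,S,y}$ and $\tau_\ell(y)=\prod_{k\ge4}A^{(k)}_{y_k,\ell}$. Call component $\ell$ \emph{alive} at $y$ if $\tau_\ell(y)\ne0$. When $d=3$, $y$ is the empty tuple and $\tau_\ell=1$.

\begin{algorithm}[H]
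\caption{Tensor Panini with zeros}\label{alg:zeros}
\begin{algorithmic}[1]
\State $Q=\emptyset$
\While{$|Q|<r$}
\State Draw $y$ uniformly, and form $I_0$ from $\lceil1/\alpha\rceil$ independent uniform draws from $[n_1]$.
\State Sample the rows $\cX^y_{i,:,k}$ for $i\in I_0$ and $k\in S$.
\If{one of these rows is outside the column space of $B_{:,Q}$}
\State Compute estimates $\hat\tau_\ell$ of $\tau_\ell(y)$ for $\ell\in Q$, as in Appendix~\ref{app:trial}.
\State Run Algorithm~\ref{alg:press} on $\cX^y-\sum_{\ell\in Q}\hat\tau_\ell\cP_\ell$ with seeds $I_0$ and $\emptyset$.
\For{each returned component whose mode-$1$ vector is not proportional to a known one}
\State Give it a new label $\ell$, store it as $\cP_\ell$, set $y^\ell=y$, and add $\ell$ to $Q$.
\EndFor
\EndIf
\EndWhile
\State Learn $A^{(3)},\ldots,A^{(d)}$ as in Appendix~\ref{app:rest}.
\end{algorithmic}
\end{algorithm}

\subsubsection{One trial}\label{app:trial}
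Call an iteration of the while loop a \emph{trial}, and call it \emph{productive} if the condition in line 5 holds. We show by induction that $\cP_\ell$ is exactly the $\ell$-th component of $\cX^{y^\ell}$. Given this, we scale each known component so that $A^{(k)}_{y^\ell_k,\ell}=1$ for $k\ge4$. Then $\cP_\ell=A_{:,\ell}\circ B_{:,\ell}\circ C_{S,\ell}$, and we may regard these three vectors as known.

Let $Z$ be the set of components that are alive at $y$ and unknown at the start of the trial. Then $\cX^y$ is the sum of $\sum_{\ell\in Q}\tau_\ell(y)\cP_\ell$ and $|Z|$ further components. The matrix $B$ has full column rank and $C_S$ has no zero column. So the trial is productive exactly when $A_{i,\ell}\ne0$ for some $\ell\in Z$ and $i\in I_0$.

Line 6 is vacuous if $Q$ is empty, and otherwise works as follows. Choose sets $I',J'$ of size $|Q|$ such that $A_{I',Q}$ and $B_{J',Q}$ are invertible. Choose $u\in\R^S$ such that $g=C_{S,Q}^Tu$ has no zero entry. Sample $\cX^y_{I',J',S}$, which has at most $sr^2$ entries, and form
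\[
A_{I',Q}^{-1}\Big(\sum_{k\in S}u_k\cX^y_{I',J',k}\Big)B_{J',Q}^{-T}\diag(g)^{-1}.
\]
This matrix is $\diag(\tau_\ell(y):\ell\in Q)$ plus a matrix of rank at most $|Z|$. Lemma~\ref{lem:diag} gives estimates $\hat\tau_\ell$ of which at most $2|Z|$ are wrong.

The residual in line 7 therefore has at most $3|Z|$ components. They are the components of $\cX^y$ indexed by $Z$, and nonzero multiples of those $\cP_\ell$ whose estimate was wrong. Its factors satisfy the hypotheses of Proposition~\ref{prop:press}, and each of its entries costs one sample of $\cT$. So line 7 takes at most $3s|Z|(n_1+n_2)$ samples beyond those of line 4. It returns exact components of the residual, including every $\ell\in Z$ with $A_{i,\ell}\ne0$ for some $i\in I_0$. Since the columns of $A$ are independent, line 8 discards precisely the multiples of known components. This completes the induction, and it shows that each productive trial enlarges $Q$.

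\subsubsection{Learning $A^{(3)},\ldots,A^{(d)}$}\label{app:rest}
Let $m\le r$ be the number of productive trials, and let $\mathcal Y=\{y^\ell:\ell\in[r]\}$, so that $|\mathcal Y|\le m$. The tensors $\cP_1,\ldots,\cP_r$ are linearly independent, so they remain independent on some $r$ positions. Sampling $\cX^y$ at these positions determines the vector $\tau(y)$, for any $y$.

For all $y,y'\in\mathcal Y$ and $k\ge4$, evaluate $\tau$ at the point obtained from $y$ by replacing $y_k$ with $y'_k$. When $y=y^\ell$, the $\ell$-th coordinate of the result is $A^{(k)}_{y'_k,\ell}$. Thus at most $drm^2\le dr^2m$ samples reveal the whole row $y'_k$ of $A^{(k)}$, for every $y'\in\mathcal Y$ and $k\ge4$. All rows of $A$, $B$ and $C_S$ are known as well.

Fix $k\ge3$. A mode-$k$ fiber whose other $d-1$ indices point to known rows equals $A^{(k)}v$, where $v$ is the known entrywise product of those rows. We claim that these vectors $v$ span $\R^r$. Given $\ell$, choose in each mode other than $1$ and $k$ a known row whose $\ell$-th entry is nonzero. Such rows exist in $B$ and $C_S$, and $y^\ell$ supplies them in the other modes. Now let the first index run over $r$ independent rows of $A$. The span of the resulting vectors $v$ contains $e_\ell$, which proves the claim. So among these $r^2$ candidate fibers we can select $r$ with independent vectors $v$. Sampling them determines $A^{(k)}$ and costs $rn_k$ samples.

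\subsubsection{Adding up the samples}
A given component is alive at a random $y$ with probability at least $\beta$. Independently, $I_0$ meets the support of its mode-$1$ vector with probability at least $1-1/e>1/2$. So the number $T$ of trials satisfies $\Pr\{T>t\}\le r(1-\beta/2)^t$. Hence $T$ is almost surely finite and $\E T=O(\beta^{-1}\log r)$. Line 4 therefore costs $O(sn_2\log r/(\alpha\beta))$ samples in expectation.

Each time a component belongs to $Z$, it is found with conditional probability more than $1/2$. So the sum of $|Z|$ over all trials has expectation at most $2r$, and line 7 costs at most $6sr(n_1+n_2)$ samples in expectation.

Lines 6 and 10 together cost at most $(s+d)r^2m+r\sum_{k\ge3}n_k$ samples, and $\E m\le\min\{r,\E T\}$. The sum of these three costs is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We prove the two terms separately. In each case we choose a distribution on tensors, so we may take the algorithm to be deterministic.

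\subsubsection{The term $dnr$}
This is the usual parameter count, adapted to adaptive algorithms. Fix the first row of $A^{(k)}$ to be all ones for $k\ne2$, which leaves $D=r(d(n-1)+1)$ parameters. Draw them uniformly from a small open ball on which all entries are nonzero and assumptions (a) and (b) hold. By Theorem~\ref{thm:main} the tensor determines its components. So if the ball is small enough, distinct parameters give distinct tensors.

For a set $\Omega$ of fewer than $D$ positions, let $\Theta_\Omega$ be the set of parameters on which the algorithm samples exactly $\Omega$ and succeeds. The polynomial map from the parameters to the entries in $\Omega$ is injective on $\Theta_\Omega$. Outside a null set, this map has locally constant rank less than $D$. In suitable local coordinates it is therefore independent of one coordinate, and Fubini's theorem shows that $\Theta_\Omega$ is null. There are finitely many sets $\Omega$, so $N\ge D\ge dnr/2$.

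\subsubsection{The term $n\log r/(\alpha\beta)$}
If $\alpha\beta>1/4$, this term is at most $4nr$ and we are done. Otherwise choose $\alpha'\in[\alpha,1]$ and $p\in[1-z,1]$, each strictly above the left endpoint unless that endpoint is $1$, such that
\[
\rho:=\alpha'p^{d-3}\le2\alpha\beta\le\tfrac12.
\]
Draw the $r$ components independently, with all of the following choices independent. The entries of $A_{:,\ell}$ are Bernoulli$(\alpha')$ variables times standard Gaussians. We set $B_{:,\ell}=e_{j_\ell}$ with $j_\ell$ uniform in $[n]$, and $C_{k,\ell}=\lambda_\ell^k$ with $\lambda_\ell$ uniform in $[1,2]$. For $k\ge4$, the entries of $A^{(k)}_{:,\ell}$ are Bernoulli$(p)$. As $n\to\infty$, the assumptions of Theorem~\ref{thm:zeros} hold with probability $1-o(1)$.

For a set $\Omega$ of at most $N$ positions, let $q(\Omega)$ be the probability that one random component vanishes on all of $\Omega$. Let $N_j$ be the number of positions in $\Omega$ with second index $j$. Given $j_\ell=j$, the component vanishes at each of these positions with probability $1-\rho$, and it vanishes at all the others. These are decreasing events in independent Bernoulli variables, so they are positively correlated by Harris's inequality \cite{harris}. With Jensen's inequality, we get
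\[
q(\Omega)\ge\frac1n\sum_{j=1}^n(1-\rho)^{N_j}\ge(1-\rho)^{N/n}=:q_*.
\]

Say that a component is \emph{hit} once it is nonzero at a sampled position, and reveal the whole component at that moment. Let $\Omega_t$ be the set of the first $t$ sampled positions, let $q_t=q(\Omega_t)$, and let $u_t$ be the number of components not yet hit. Given everything revealed up to time $t$, these $u_t$ components are independent, and each has the original law conditioned on vanishing on $\Omega_t$. So each of them independently escapes the next sample with probability $q_{t+1}/q_t$. With the convention $0^0=1$, it follows that
\[
\E\Big[\Big(1-\frac{q_*}{q_{t+1}}\Big)^{u_{t+1}}\,\Big|\,\text{history at time }t\Big]=\Big(1-\frac{q_*}{q_t}\Big)^{u_t}.
\]
This nonnegative martingale starts at $(1-q_*)^r$ and equals $1$ once $u_t=0$. Hence all components are hit with probability at most $(1-q_*)^r$.

If a nonzero component $\ell$ is never hit, then changing $\lambda_\ell$ changes $\cT$ but none of the answers. So the algorithm succeeds with probability zero on that event. We conclude that $(1-q_*)^r\ge1/2-o(1)>1/e$, and so $q_*<1/r$. Since $1-\rho\ge e^{-2\rho}$, this gives $N>n\log r/(2\rho)\ge n\log r/(4\alpha\beta)$. \qed

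\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
A tilde marks an observed quantity, and each entry is observed at most once. Let $\Lambda=\diag(c_2)$. The two slices $\cT_{:,:,k,1,\ldots,1}$ with $k=1,2$ are $M_1=AB^T$ and $M_2=A\Lambda B^T$.

We run the loop of Algorithm~\ref{alg:press} on these slices with seeds $I=J=\{1\}$ and a different test in lines 4 and 5. Let $\eta=K^{-60}$, and let $\tilde f_i$ be row $i$ of $\tilde F$. We add $i$ to $I$ whenever
\begin{equation}\label{eq:test}
\phi_i:=\min_x\ \Big(\|x\|^2+\eta^{-2}\|\tilde f_i-\tilde F_I^Tx\|^2\Big)>K^{40},
\end{equation}
and we treat $\tilde G$ and $J$ in the same way. The quantity $\phi_i$ is an online ridge leverage score, and the determinant argument below is the standard way to count large scores \cite{cmp}.

As before, $F=AE$, where now $E=[B_J^T,\ \Lambda B_J^T]$. Since $r\le K$, assumption (c) gives $\|A\|,\|B\|\le K^2$ and $\|E\|\le K^4$. We take $c\ge62$, so that $\|\tilde F-F\|\le K^2\varepsilon\le\eta$.

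\subsubsection{At most $4r$ rows and columns are chosen}
Let $\zeta=K^{-64}$ and $\Gamma=A_I^TA_I+\zeta^2\mathrm{Id}$. Adding $i$ to $I$ multiplies $\det\Gamma$ by $1+\psi$, where
\[
\psi=a_i^T\Gamma^{-1}a_i=\min_x\ \Big(\|x\|^2+\zeta^{-2}\|a_i-A_I^Tx\|^2\Big).
\]
For the minimizing $x$ we have
\[
\|\tilde f_i-\tilde F_I^Tx\|\le K^4\zeta\sqrt\psi+\eta(1+\sqrt\psi)=\eta(1+2\sqrt\psi).
\]
Hence $\phi_i\le\psi+(1+2\sqrt\psi)^2\le6(1+\psi)$. By \eqref{eq:test}, each addition multiplies $\det\Gamma$ by at least $K^{38}$. At all times $K^{-128r}\le\det\Gamma\le K^{5r}$, so there are at most $133r/38=3.5r$ additions. Thus $|I|\le4r$, and by symmetry $|J|\le4r$.

\subsubsection{The chosen rows and columns are well conditioned}
When the loop ends, $\phi_i\le K^{40}$ for every $i$. Let $X$ be the matrix whose rows are the minimizers in \eqref{eq:test}. Then $\|X\|\le K^{21}$ and $\|\tilde F-X\tilde F_I\|\le K^{-39}$, so
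\begin{equation}\label{eq:closed}
\|(A-XA_I)E\|\le K^{-39}+\eta+K^{21}\eta\le K^{-38}.
\end{equation}

We claim that $\sigma_t(A_I)\ge K^{-23}$ and $\sigma_t(B_J)\ge K^{-23}$ for all $t\le r$. The seed rows give this for $t=1$. Suppose it holds for some $t<r$. By Lemma~\ref{lem:robust}, $\sigma_{t+1}(E)\ge K^{-30}$. Every unit vector $v$ in the span of the top $t+1$ left singular vectors of $E$ is then of the form $Ey$ with $\|y\|\le K^{30}$. By \eqref{eq:closed} and (a),
\[
K^{21}\|A_Iv\|\ge\|XA_Iv\|\ge\|Av\|-K^{-8}\ge K^{-2}.
\]
So $\sigma_{t+1}(A_I)\ge K^{-23}$, and symmetrically $\sigma_{t+1}(B_J)\ge K^{-23}$. This proves the claim. The bound is the same at every step, which is why nothing compounds with $r$.

\subsubsection{Recovering the factors}
In this part, $\approx$ means equality up to an error of norm $K^{O(1)}\varepsilon$, where $O(1)$ is an absolute constant. Call a square matrix \emph{tame} if it and its inverse have norm $K^{O(1)}$. If $c$ is large enough, then $\approx$ is preserved by a bounded number of products of matrices of norm $K^{O(1)}$ and inversions of tame matrices.

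Let the columns of $P$ and $P'$ be the top $r$ left and right singular vectors of $(\tilde M_1)_{I,J}$. Put $A'=P^TA_I$ and $B'=P'^TB_J$. Since $\sigma_r(A_IB_J^T)\ge K^{-46}$, two applications of Weyl's inequality give $\sigma_r(A'B'^T)\ge K^{-46}-2\eta$. So $A'$ and $B'$ are tame. We compute
\[
\big(P^T(\tilde M_2)_{I,J}P'\big)\big(P^T(\tilde M_1)_{I,J}P'\big)^{-1}=A'(\Lambda+\Delta)A'^{-1},\qquad\text{where }\Delta\approx0.
\]
By (b), the Gershgorin discs of $\Lambda+\Delta$ are disjoint. So this matrix has exactly one eigenvalue $\hat\lambda_\ell\approx\Lambda_{\ell,\ell}$ for each $\ell$, and it is real. Scale the corresponding eigenvector $v$ so that its entry of largest absolute value is $1$. The identity $(\hat\lambda_\ell-\Lambda_{p,p})v_p=(\Delta v)_p$ and (b) give $v_p\approx0$ for $p\ne\ell$, so $v\approx e_\ell$. Hence the unit eigenvectors of the computed matrix, suitably ordered, form a matrix $\approx A'D$ with $D$ diagonal and tame.

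For each $k\ne2$, sample the mode-$k$ fibers through $(1,j,1,\ldots,1)$ for $j\in J$. They are the columns of $Y_k=A^{(k)}B_J^T$. We have the exact identities
\[
BD^{-1}=\big((M_1)_I\big)^TP\,(A'D)^{-T},\qquad
B'D^{-1}=P'^T(BD^{-1})_J,\qquad
A^{(k)}D=Y_kP'(B'D^{-1})^{-T}.
\]
Moreover, the first row of $A^{(1)}D$ is the diagonal of $D$. We evaluate these formulas on the observed data and then remove $D$. Each factor matrix is obtained by a bounded number of products and tame inversions, so its error is $K^{O(1)}\varepsilon$. The number of samples is at most $8r(n_1+n_2)+4r\sum_{k\ge3}n_k$. \qed

\section{Auxiliary Lemmas}
The first lemma is a form of the Cauchy--Davenport inequality for products of codes \cite{ran,mz}. We include a proof for completeness.

\begin{lemma}\label{lem:growth}
Let $W\subset\R^q$ be the row space of a matrix of Kruskal rank $\ge\kappa\ge1$. For every subspace $V\subset\R^q$,
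\[
\dim(V*W)\ge\min\{|\supp V|,\ \dim V+\kappa-1\}.
\]
\end{lemma}
\begin{proof}
Choose $P\subset\supp V$ such that restriction to $P$ is an isomorphism $V\to\R^P$. Choose $P'\subset\supp V\setminus P$ of size $\min\{\kappa-1,|\supp V|-|P|\}$. A vector of $W$ can be prescribed arbitrarily on any set of at most $\kappa$ coordinates.

For $p\in P$, take $v\in V$ equal to $e_p$ on $P$, and $w\in W$ equal to $e_p$ on $P'\cup\{p\}$. Then $v*w$ equals $e_p$ on $P\cup P'$. For $p\in P'$, take $v\in V$ with $v_p=1$, and $w\in W$ equal to $e_p$ on $P'$. Then $v*w$ equals $e_p$ on $P'$. These $|P|+|P'|$ products are linearly independent.
\end{proof}

\begin{lemma}\label{lem:robust}
Let $K\ge\max\{4,r\}$. Let $\Lambda$ be an $r\times r$ diagonal matrix with $\|\Lambda\|\le K$ whose diagonal entries differ pairwise by at least $1/K$. Let $M$ have $r$ columns and a row $b$ with $1/K\le|b_p|\le K$ for all $p$. If $1\le t<r$ and $\sigma_t(M)\ge\sigma$ with $0<\sigma\le1/K$, then $E=[M^T,\ \Lambda M^T]$ satisfies $\sigma_{t+1}(E)\ge\sigma/K^7$.
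\end{lemma}
\begin{proof}
In the span of the top $t$ right singular vectors of $M$, choose a $(t-1)$-dimensional subspace orthogonal to $b$. Let $V$ be its sum with $\spn\{b\}$. Since $\|b\|\ge\sigma$, every $v\in V$ equals $M^Tx$ for some $x$ with $\|x\|\le2\|v\|/\sigma$.

Let $\Pi$ be the orthogonal projector onto $V$, and let $\gamma=\|(\mathrm{Id}-\Pi)\Lambda\Pi\|$. Since $\Lambda$ is symmetric, $\gamma=\|\Lambda\Pi-\Pi\Lambda\|$. The $(p,p')$ entry of this commutator is $(\Lambda_{p,p}-\Lambda_{p',p'})\Pi_{p,p'}$, so $|\Pi_{p,p'}|\le K\gamma$ for $p\ne p'$. From $\Pi b=b$ we get $(1-\Pi_{p,p})|b_p|\le rK^2\gamma$. Summing over $p$ gives
\[
1\le r-t=\operatorname{tr}(\mathrm{Id}-\Pi)\le r^2K^3\gamma\le K^5\gamma.
\]

So there is a unit vector $v\in V$ for which $u=\Lambda v-\Pi\Lambda v$ has norm at least $K^{-5}$. The vector $u$ is orthogonal to $V$, and it has a preimage under $E$ of norm at most $2(1+K)/\sigma$. Hence every unit vector in the $(t+1)$-dimensional space $V\oplus\spn\{u\}$ has a preimage under $E$ of norm at most $2(1+(1+K)K^5)/\sigma\le K^7/\sigma$.
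\end{proof}

\begin{lemma}\label{lem:diag}
Given a square matrix $M=\diag(\tau)+L$ with $\tau$ and $L$ unknown, one can compute in cubic time a vector $\hat\tau$ that differs from $\tau$ in at most $2\rank(L)$ coordinates.
\end{lemma}
\begin{proof}
Suppose $M_{p,q}\ne0$ for some $p\ne q$, and let $R$ be the set of the other indices. Replace $M$ by $M_{R,R}-M_{R,q}M_{p,R}/M_{p,q}$. Since $M$ and $L$ agree off the diagonal, the new matrix is $\diag(\tau_R)+L'$ with $L'=L_{R,R}-L_{R,q}L_{p,R}/L_{p,q}$. This is a submatrix of a Schur complement of $L$, so $\rank L'\le\rank L-1$.

Repeat until the matrix is diagonal or empty, which happens after some number $t\le\rank L$ of steps. Let $\hat\tau$ equal the final diagonal on the surviving indices, and zero on the $2t$ deleted ones. The final low-rank part is diagonal and has rank at most $\rank L-t$, so it has at most that many nonzero entries. The number of errors is at most $2t+(\rank L-t)\le2\rank L$.
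\end{proof}

\end{document}
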